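# Online Generalized Eigenvalue Decomposition: Spurious Attractors and Universal Hebbian Dynamics for Indefinite Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized eigenvalue problem (GEV) for a pair $(A,B)$ has no spurious local optimum. Li, Chen, Yang, Haupt and Zhao used this geometry to motivate an inverse-free stochastic generalized Hebbian algorithm (SGHA), which they analyzed for one eigenvector of a commuting pair. We show that these two restrictions cannot both be removed when $A$ may be indefinite, even for bounded trajectories and arbitrarily small negative generalized eigenvalues.

At every rank $r\ge2$, every smooth nowhere-vanishing vector field on a closed manifold occurs on a spurious attractor of the limiting ODE of SGHA, modulo its orthogonal symmetry, up to an arbitrarily small $C^1$ error and a constant rescaling of time. This holds for an open set of pairs with a constant eigengap, in sufficiently high dimension. Random orthonormal initialization reaches the attractor with positive probability. We also give $3\times3$ pairs on which the rank-two ODE is captured by a rotating solution with probability arbitrarily close to one. Both kinds of attractor trap the stochastic iterates under small, square-summable step sizes.

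## 1 Introduction

Given symmetric $A,B\in\mathbb R^{d\times d}$ with $B\succ0$, the GEV problem of rank $r$ asks for

$$X^*\in\operatorname{argmax}\{\operatorname{tr}(X^\top AX):\ X\in\mathbb R^{d\times r},\ X^\top BX=I_r\}.\tag{1}$$

We write $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of $B^{-1}A$. The matrix $A$ may be indefinite, as it is in canonical correlation analysis (CCA).

For a stream of unbiased samples $A^{(k)},B^{(k)}$, Li et al. [12] propose SGHA,

$$X^{(k+1)}=X^{(k)}+\eta_k\big(I_d-B^{(k)}X^{(k)}X^{(k)\top}\big)A^{(k)}X^{(k)},\tag{2}$$

started from a random matrix with orthonormal columns. We take this matrix to be uniformly distributed. The limiting ODE is

$$\dot X=AX-BXY,\qquad Y=X^\top AX.\tag{3}$$

They use the invariant group $O(r)$ to list the stationary points of the Lagrangian, and find that all non-optimal ones are unstable. Their convergence rate (see also [5]) assumes $r=1$ and $AB=BA$. They treat the first assumption as a convenience and suspect that the second comes only from their proof.

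Positive results are known in neighboring settings. For $B=I$, (3) is Oja's subspace flow, whose column space follows a linear equation [16, 19]. For $r=1$, a different inverse-free method converges globally without commutativity [3]. On the negative side, min-max algorithms have spurious attractors for suitably designed objectives [10], and replicator dynamics approximate arbitrary flows over finite time horizons [1]. Realizing prescribed dynamics on invariant manifolds is an older theme in dissipative equations [14, 17]. We know of no comparable published result for SGHA, where at rank two all nonlinearity passes through one symmetric $2\times2$ matrix.

An indefinite $A$ can make (3) diverge, as the scalar example $\dot x=x^3-x$ shows. The real question is whether the benign geometry controls the *bounded* trajectories. We first show that it does not: the invariant group also generates stable rotating solutions, which no classification of stationary points can detect (Theorem 4). We then prove that, at every rank $r\ge2$, spurious attractors approximate every smooth flow without equilibria on a closed manifold (Theorem 5). Both $r\ge2$ and an initial $Y$ that is not positive definite are necessary (Proposition 2).

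Our examples have an ill-conditioned $B$, and we do not estimate the dimension or the probability in Theorem 5. We make no claim about commuting indefinite pairs.

## 2 Characterization of Spurious Attractors

The matrix $P=XX^\top$ determines $X$ up to the invariant group. On the manifold of positive semidefinite matrices of rank $r$, it obeys

$$\dot P=AP+PA-BPAP-PAPB.\tag{4}$$

When $\lambda_r>\lambda_{r+1}$, we use the error measure of [12],

$$\operatorname{err}(P)=\|B^{1/2}(P-X^*X^{*\top})B^{1/2}\|_{\rm F}.$$

If the columns of $X$ are $B$-orthogonal to one of the top $r$ generalized eigenvectors, then $\operatorname{err}(P)\ge1$.

**Definition 1.** *Let $\Sigma$ be a compact invariant $C^2$ submanifold, without boundary, of a $C^2$ vector field $V$.*

**(1)** *$\Sigma$ is **normally attracting**, with rates $b>2a\ge0$, if the linearized flow along $\Sigma$ has norm $O(e^{a|t|})$ on $T\Sigma$ for $t\in\mathbb R$, and norm $O(e^{-bt})$ modulo $T\Sigma$ for $t\ge0$.*

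**(2)** *$V$ **carries** a vector field $g$ on a manifold $\mathcal M$ if $V\circ\iota=c\,d\iota(g)$ for a constant $c>0$ and a $C^2$ embedding $\iota$ of $\mathcal M$ with normally attracting image.*

**(3)** *A normally attracting manifold of (4) is a **spurious attractor** if $\operatorname{err}>1/2$ on it.*

An equilibrium with a Hurwitz Jacobian is the zero-dimensional case. We use three standard facts.

**(F1) Persistence** [6, 9]. A normally attracting manifold is asymptotically stable. If $V$ carries $g$, then every field sufficiently $C^2$-close to $V$ near $\Sigma$ carries a field $C^1$-close to $g$, on a nearby manifold with nearly the same rates. A fixed neighborhood of $\Sigma$ lies in all the perturbed basins.

**(F2) Extension.** Suppose $\Sigma$ is normally attracting inside an invariant submanifold $\mathcal S$, and along $\Sigma$ the linearized flow modulo $T\mathcal S$ contracts at a rate greater than $2a$. Then $\Sigma$ is normally attracting in the whole space. This follows by variation of constants, since the linearization is block triangular.

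**(F3) Slow manifolds** ([7], combined with F1 and F2). Consider a smooth system $\dot\xi=\varepsilon^4f_1(\xi,\zeta,\varepsilon)$, $\dot\zeta=f_2(\xi,\zeta,\varepsilon)$. Let $\zeta(\xi)$ be a smooth branch of zeros of $f_2(\cdot,\cdot,0)$ on which $\partial_\zeta f_2$ is Hurwitz. Suppose the *reduced field* $f_1(\xi,\zeta(\xi),0)$ carries $g$ on $\Sigma$. Then for small $\varepsilon>0$ the full system carries fields converging to $g$ in $C^1$, with tangential rate $a=O(\varepsilon^4)$. The carrying manifolds converge to the graph of $\zeta$ over $\Sigma$, and their basins contain a fixed neighborhood of this graph.

We also use a scaling. If $X(t)$ solves (3) for $(A,B)$, then $s^{-1/2}X(st)$ solves it for $(sA,sB)$, with the same generalized eigenvalues and errors. Orthonormal initialization for $(sA,sB)$ therefore corresponds to $X(0)^\top X(0)=sI_r$ for $(A,B)$.

### 2.1 Invariant Group and Moving Frame

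We first identify the cases in which the dynamics are simple. The Lyapunov function below adapts the criterion of Miao and Hua [13] for $B=I$.

**Proposition 2.** *If $r=1$, every bounded solution of (3) approaches the set of equilibria. For any $r$, a solution with $Y(0)\succ0$ is bounded and approaches the set of equilibria.*

*Proof.* Let $V=\det(Y)\exp(-\operatorname{tr}X^\top BX)$. For $r=1$, we have $\dot V=2\exp(-X^\top BX)\|\dot X\|^2$. When $Y\succ0$, we have $\dot V=2V\operatorname{tr}(\dot XY^{-1}\dot X^\top)$, and the sets $\{Y\succ0,\ V\ge c\}$ are compact for $c>0$. LaSalle's principle gives both claims. ∎

Now let $r=2$, and suppose the first two rows of $X$ are independent. Write $X=[u,w]Q$, with $Q\in O(2)$ chosen so that $u_1>0$, $w_1=0$ and $w_2>0$. The pair $(u,w)$ gives smooth coordinates for $P$. Let $y_{ij}$ be the entries of $[u,w]^\top A[u,w]$. Then (3) becomes

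$$\begin{aligned}\dot u&=Au-y_{11}Bu-y_{12}Bw+\omega w,\\ \dot w&=Aw-y_{12}Bu-y_{22}Bw-\omega u,\end{aligned}\qquad \omega=\frac{(Aw-y_{12}Bu-y_{22}Bw)_1}{u_1},\tag{5}$$

where $\omega$ is the angular velocity of $Q$. We call an equilibrium of (5) with $\omega\ne0$ a *rotating wave*. On it, $P$ is constant although $\dot X\neq0$.

Rotation can hide an eigenvector, because a slowly responding coordinate feels only the average of the two eigenvalues of $Y$.

**Lemma 3.** *Suppose coordinate $j\ge3$ is decoupled in both matrices, with $A_{jj}=\lambda\mu$, $B_{jj}=\mu$ and $|\lambda|\le1/12$. Suppose that for some $\omega_*>0$ and all times in $[0,t]$,*

$$\|(y_{ik})-\operatorname{diag}(1/5,0)\|_2\le1/200,\qquad|\omega/\omega_*-1|\le1/100.\tag{6}$$

*If $\mu/\omega_*$ is below an absolute constant, then $\rho=(u_j,w_j)$ satisfies $|\rho(t)|\le2e^{-\mu t/100}|\rho(0)|$.*

*Proof.* Set $V=|\rho|^2-\mu\rho_1\rho_2/(5\omega_*)$. By (5) and (6),

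$$\begin{aligned}\dot V&=2\mu\Big(\lambda|\rho|^2-\sum_{i,k}y_{ik}\rho_i\rho_k\Big)-\frac{\mu\omega}{5\omega_*}(\rho_2^2-\rho_1^2)+O(\mu^2/\omega_*)|\rho|^2\\&\le\mu\Big(\frac16-\frac15+\frac1{100}+\frac1{500}+O(\mu/\omega_*)\Big)|\rho|^2.\end{aligned}$$

Since $V=(1+O(\mu/\omega_*))|\rho|^2$, this gives $\dot V\le-\mu V/50$ for small $\mu/\omega_*$. ∎

### 2.2 Stationary Point vs. Rotating Wave

**Theorem 4 (Spurious Rotation).** *Let $r=2$ and $\delta\in(0,1)$, and consider*

$$A=s\begin{pmatrix}1&0&0\\0&-\varepsilon^8&0\\0&0&\mu/12\end{pmatrix},\qquad B=s\begin{pmatrix}4&1&0\\1&1&0\\0&0&\mu\end{pmatrix}.$$

*Choose $s$ large, then $\varepsilon>0$ small, then $\mu>0$ small. Then (3) has a rotating wave whose matrix $P_\infty$ is a spurious attractor. Under random orthonormal initialization, $P(t)\to P_\infty$ with probability at least $1-\delta$.*

The generalized eigenvalues are $1/3+o(1)$, $1/12$ and $o(1)$ as $\varepsilon\to0$. The wave misses the second eigenvector entirely.

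*Proof.* Remove the factor $s$ by scaling, and at first omit the third coordinate.

**Local stability:** Put $u=(p,q)$ and $w=(0,\varepsilon^{-2}z)$. Then $y_{11}=p^2-\varepsilon^8q^2$, $y_{12}=-\varepsilon^6qz$ and $y_{22}=-\varepsilon^4z^2$. Uniformly on compact subsets of $\{p>0\}$, (5) reads

$$\begin{aligned}\dot p&=p-p^2(4p+q)+O(\varepsilon^4),&\dot z&=\varepsilon^4z\big[z^2(1-q/p)+O(\varepsilon^4)\big],\\ \dot q&=-p^2(p+q)+W/p+O(\varepsilon^4),&\omega&=\varepsilon^2z\big[z^2+O(\varepsilon^4)\big]/p,\end{aligned}\tag{7}$$

where $W=z^4$. At $\varepsilon=0$, the fast variables $(p,q)$ have the branch of equilibria

$$p^2=\frac1{3+\theta},\qquad q=(\theta-1)p,\qquad W=\frac{\theta}{(3+\theta)^2},\qquad0\le\theta<3.\tag{8}$$

Here $\theta$ is a smooth increasing function of $W\in[0,1/12)$. The fast Jacobian is

$$-p^2\begin{pmatrix}7+\theta&1\\1+3\theta&1\end{pmatrix}.$$

It is Hurwitz, since its trace is negative and its determinant is $p^4(6-2\theta)$.

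The reduced equation $z'=z^3(2-\theta)$ has a linearly stable equilibrium at $\theta=2$, where $p^2=1/5$ and $z=z_*:=(2/25)^{1/4}$. By F3, (7) has a linearly stable equilibrium nearby, and there $\omega>0$. Its basin contains a neighborhood $\mathcal U_0$ of the limit point that does not depend on $\varepsilon$.

**Growth toward the wave:** Fix $z_1<z_*$ such that the point of (8) above $z_1$ is interior to $\mathcal U_0$. For $0\le z\le z_1$, choose quadratic Lyapunov functions for the fast equilibria, depending smoothly on $z$. A small sublevel set is a tube around the branch. On this tube $1-q/p$ is bounded below by a positive constant, and its end $z=z_1$ lies in $\mathcal U_0$.

Since $\dot z=O(\varepsilon^4)$, no trajectory leaves through the lateral wall when $\varepsilon$ is small. By (7), there is an absolute constant $K$ such that $\dot z>0$ in the tube whenever $z\ge K\varepsilon^2$. Hence every trajectory that enters the tube with $w_2\ge K$ reaches $\mathcal U_0$.

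**Initialization:** Write $X(0)=\sqrt s\,O$, with $O\in\mathbb R^{3\times2}$ having orthonormal columns. Let $\Delta$ be the absolute determinant of the first two rows of $O$. It is the absolute third coordinate of a uniform unit vector in $\mathbb R^3$, so it is uniform on $[0,1]$. Thus the compact set $\mathcal C=\{\Delta\ge\delta\}$ has probability $1-\delta$. If $s\ge(2K/\delta)^2$, then $p(0),w_2(0)\ge\sqrt s\,\Delta\ge2K$ on $\mathcal C$.

Use the unscaled variables $(p,q,w_2)$ and set $\varepsilon=0$. Then $w_2$ is constant and $(p,q)$ follows the rank-one flow. By Proposition 2 and its proof, $(p,q)$ converges to the only equilibrium with $p>0$, namely $(1,-1)/\sqrt3$. This is the point $\theta=0$ of (8), and convergence is uniform on $\mathcal C$ by asymptotic stability. By continuous dependence, for small $\varepsilon$ all trajectories from $\mathcal C$ enter the tube with $w_2\ge K$. They therefore converge to the wave.

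**The third coordinate:** Fix $\varepsilon$, and let $\omega_*$ be the speed of the wave. Let $\mathcal U$ be a small sublevel set of a strict quadratic Lyapunov function at the wave, on which (6) holds strictly. At $\mu=0$ the third row $\rho$ has constant norm and no influence on the others. So there is a time $t_0$ at which, for all small $\mu$, every trajectory from $\mathcal C$ is inside $\mathcal U$ with $|\rho|\le2\sqrt s$.

While $(p,q,z)\in\mathcal U$ and $|\rho|\le5\sqrt s$, the third row changes $y_{ij}$, $\omega$ and (7) by $O(\mu|\rho|^2)$. For small $\mu$, the field therefore still points inward on $\partial\mathcal U$, and Lemma 3 gives $|\rho(t)|\le4\sqrt s\,e^{-\mu(t-t_0)/100}$. Neither bound is ever violated. Hence $\rho\to0$ and $(p,q,z)$ converges to the wave.

The wave is normally attracting by F2 and Lemma 3. Its third row vanishes, so its error is at least $1$. ∎

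The same wave is locally stable for a CCA problem. The pair $(A\oplus(-A),B\oplus B)$ is orthogonally equivalent to the CCA pair with marginal covariances $B$ and cross-covariance $A$. Lemma 3 handles the mirrored third row.

For the other two mirrored rows, put $M=\frac15\left(\begin{smallmatrix}9&1\\1&1\end{smallmatrix}\right)$. At $\varepsilon=0$, their linearization in (5) is $(-M)\oplus\operatorname{diag}(-1,0)$. By a Schur complement, the simple zero eigenvalue moves to

$$-y_{22}-\omega^2(M^{-1})_{22}+o(\varepsilon^4)=\Big(1-\frac25\cdot\frac{45}8\Big)z_*^2\varepsilon^4+o(\varepsilon^4)<0.$$

## 3 Universal Dynamics without Commutativity

We next attach auxiliary coordinates to the wave and make them run a prescribed dynamical system.

### 3.1 Realization Analysis

**Theorem 5 (Universality).** *Let $r\ge2$ and $0<\delta<1/24$. Let $g$ be a smooth nowhere-vanishing vector field on a closed manifold $\mathcal M$. For some $d$, there is a nonempty open set of symmetric $d\times d$ pairs $(A,B)$ with $B\succ0$ such that:*

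*(a) each entry of $(\lambda_{r-1},\lambda_r,\lambda_{r+1},\dots,\lambda_d)$ is within $\delta$ of the corresponding entry of $(1/3,1/12,0,\dots,0)$;*

*(b) the flow (4) carries a field $\tilde g$ with $\|\tilde g-g\|_{C^1}<\delta$ on a spurious attractor $\Sigma$;*

*(c) under random orthonormal initialization, $P(t)$ approaches $\Sigma$ with positive probability.*

For example, let $g$ generate a transitive Anosov flow. By structural stability, (4) then has a chaotic attractor for an open set of pairs. A field with zeros can be included by taking its product with a rotation of the circle.

The proof has three parts. We realize $g$ in a scalar ODE, lift that ODE to a bilinear system with linear feedback, and obtain this system as a limit of (5).

**Scalar ODE Realization:** We describe the flow through the derivatives of one observable, following Takens [15]. The difficulty is that our feedback will be unable to read the observable itself. We overcome this by making the observable oscillate rapidly along the flow.

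**Lemma 6.** *For $g$ as in Theorem 5, there are $n\ge1$, $\kappa>0$ and a smooth function $\Psi$ such that $g$ is carried by*

$$f^{(n+1)}+\kappa f=\Psi(f',\dots,f^{(n)}).\tag{9}$$

*Proof.* Let $D$ denote differentiation along $g$. Let $a$ bound the exponential growth rate of its linearized flow in both time directions, and set $L=2a+2$.

In a flow box where $g=\partial_t$, the functions $t,t+x_2,t+x_3,\dots$ have derivative $1$ along $g$, and their differentials form a basis. A finite cover therefore gives smooth functions $t_k$ and cutoffs $\phi_k$, for $1\le k\le J$, with two properties: $Dt_k=1$ near $\operatorname{supp}\phi_k$, and the forms $\phi_k\,dt_k$ span every cotangent space. Adding zero cutoffs, assume $J>\dim\mathcal M$.

Put $n=2J$, $\phi_{-k}=\phi_k$ and $t_{-k}=t_k$. For large $\Omega$, define

$$\chi(s)=\prod_{|j|\le J}(s+L-ij\Omega),\qquad\chi_j(s)=\frac{\chi(s)}{s+L-ij\Omega},\qquad h=\sum_{0<|k|\le J}\phi_ke^{ik\Omega t_k}.$$

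Both $\chi$ and $h$ are real. Let $Z_j=\chi_j(D)h$, $Z=(Z_j)_{|j|\le J}$ and $H=\chi(D)h$.

On the amplitude of the $k$-th term of $h$, the $j$-th factor of $\chi(D)$ acts as $D+L+i(k-j)\Omega$. It contributes a power of $\Omega$ unless $j=k$. Taking the differential contributes one more. Hence

$$dZ_j=C_j\Omega^{n+1}e^{ij\Omega t_j}\phi_j\,dt_j+O(\Omega^n)\quad(j\ne0),\qquad dZ_0=O(\Omega^n),\qquad dH=O(\Omega^{n+1}),$$

with constants $C_j\ne0$. By the spanning property, there is $C$ independent of $\Omega$ such that every nonzero tangent vector $\tau$ satisfies

$$|dH(\tau)|<C|dZ(\tau)|,\qquad|dZ_0(\tau)|<C\Omega^{-1}|dZ(\tau)|.\tag{10}$$

On the state space of (9), use the linear coordinates $\zeta_j=\chi_j(d/dt)f$, which satisfy $\zeta_{-j}=\bar\zeta_j$, with their Euclidean norm. Changing $f$ while fixing its derivatives moves $\zeta$ in the direction $((L-ij\Omega)^{-1})_j$. The corresponding unit vector is $\mathbf d=e_0+O(\Omega^{-1})$. By (10),

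$$|\langle\mathbf d,dZ(\tau)\rangle|=O(\Omega^{-1})|dZ(\tau)|.\tag{11}$$

Let $\Pi$ be the orthogonal projection onto $\mathbf d^\perp$. Then $\Pi\zeta$ is an invertible linear function of $(f',\dots,f^{(n)})$, and $\Pi Z$ is an immersion.

We can also make $\Pi Z$ injective. Since $g$ has no zeros, the equations $D^jh(x)=D^jh(x')$ for $1\le j\le n$ are independent conditions on the jets of $h$ at distinct points $x,x'$. As $n>2\dim\mathcal M$, multijet transversality [8, Theorem II.4.13] shows that they have no solution for a dense set of $h$. Replace $h$ by such a function, close enough that (10) still holds. Now $\Pi Z$ is an embedding.

For $\Pi\zeta$ near $\Pi Z(\mathcal M)$, let $\pi(\zeta)\in\mathcal M$ be the point whose image under $\Pi Z$ is nearest to $\Pi\zeta$. Consider the equation $\chi(d/dt)f=H(\pi(\zeta))$, that is,

$$\dot\zeta_j=(-L+ij\Omega)\zeta_j+H(\pi(\zeta)).$$

After a smooth extension, it has the form (9) with $\kappa=\chi(0)>0$. Since $DZ_j=(-L+ij\Omega)Z_j+H$, the manifold $Z(\mathcal M)$ is invariant, with induced field $g$.

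It remains to prove normal attraction. Let $\mathbf n$ be orthogonal to the tangent space of $Z(\mathcal M)$, and put $\tau=d\pi(\mathbf n)$. The nearest-point property gives

$$|\Pi\,dZ(\tau)|^2=\langle\Pi\,dZ(\tau),\mathbf n\rangle=-\langle\mathbf d,dZ(\tau)\rangle\langle\mathbf d,\mathbf n\rangle.$$

By (11), $|dZ(\tau)|=O(\Omega^{-1})|\mathbf n|$, and by (10) the same bound holds for $|dH(\tau)|$. For large $\Omega$, the Jacobian $\mathcal J$ thus satisfies $\langle\mathbf n,\mathcal J\mathbf n\rangle\le-(L-1)|\mathbf n|^2$.

Since the tangent bundle is invariant, the normal component of a linearized solution obeys $\frac12\frac d{dt}|\mathbf n|^2=\langle\mathbf n,\mathcal J\mathbf n\rangle$. It decays at rate $L-1>2a$. ∎

**Bilinear Realization:** We pass to a bank of stable filters, as in observer design [11], and then to their monomials, as in Carleman linearization [4].

**Lemma 7.** *Fields arbitrarily $C^1$-close to $g$ are carried by systems of the form*

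$$\dot v=U,\qquad\dot m_\alpha=-\langle\gamma,\alpha\rangle m_\alpha+U\sum_j\alpha_jm_{\alpha-e_j},\qquad U=-40v+\sum_\alpha\Phi_\alpha m_\alpha.\tag{12}$$

*Here $\gamma\in(0,\infty)^n$, the $\Phi_\alpha$ are real, $\alpha\in\mathbb N^n$ ranges over $1\le|\alpha|\le n_0$ for some $n_0$, and $m_0=1$.*

*Proof.* Speed up (9) by a large factor $R$. This replaces $\kappa$ by $R^{n+1}\kappa$ and the rates by $Ra,Rb$. Choose $\gamma_j=j\gamma_1$ with $40\prod_j\gamma_j=R^{n+1}\kappa$. Since $\gamma_1$ has order $R^{1+1/n}$, we may assume $\gamma_1>Rb$. Define

$$v=\prod_j\Big(\frac d{dt}+\gamma_j\Big)f,\qquad\xi_j=\prod_{k\ne j}\Big(\frac d{dt}+\gamma_k\Big)f'.$$

These are linear coordinates on the state space. Because the $\gamma_j$ are distinct, $\xi$ is an invertible function of $(f',\dots,f^{(n)})$. Moreover, $\dot v+40v$ equals $f^{(n+1)}+R^{n+1}\kappa f$ plus a linear function of $\xi$. The equation therefore becomes

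$$\dot v=U,\qquad\dot\xi_j=-\gamma_j\xi_j+U,\qquad U=-40v+\Phi(\xi),$$

with $\Phi$ smooth. By F1, we may replace $\Phi$ by a polynomial that is $C^2$-close near the attractor. Translating $v$ removes its constant term, leaving $\sum_\alpha\Phi_\alpha\xi^\alpha$.

In (12), set $\xi_j=m_{e_j}$ and $\Delta_\alpha=m_\alpha-\xi^\alpha$. Then $\Delta_\alpha=0$ for $|\alpha|\le1$, and

$$\dot\Delta_\alpha=-\langle\gamma,\alpha\rangle\Delta_\alpha+U\sum_j\alpha_j\Delta_{\alpha-e_j}.$$

So $\{\Delta=0\}$ is invariant, and on it (12) is the preceding system. The equation for $\Delta$ is triangular and contracts at rate at least $\gamma_1$ when $U$ is bounded. F2 completes the proof. ∎

**GEV Realization:** The matrices $A$ and $B$ must be symmetric, while the couplings in (12) run in one direction only. We suppress the reverse couplings by giving successive layers very different amplitudes.

**Lemma 8.** *Suppose (12) carries a field $g_1$. Then there are pairs with $B\succ0$ for which the rank-two flow (4) carries a field arbitrarily $C^1$-close to $g_1$, and whose generalized eigenvalues are arbitrarily close to $(1/3,0,\dots,0)$. On the carrying manifold, (6) holds with $\omega_*=\sqrt5z_*^3\varepsilon^2$, and the tangential rate is $O(\varepsilon^4)$. The parameter $\varepsilon$ is chosen last and may be arbitrarily small.*

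*Proof.* Let $N$ be the number of indices $\alpha$ in (12), and define the following data:

- $\Gamma=\operatorname{diag}(\langle\gamma,\alpha\rangle)$.
- $S_{\alpha,\alpha-e_j}=\alpha_j$ for $|\alpha|\ge2$ and $\alpha_j\ge1$, with all other entries of $S$ zero.
- $\mathbf c_\alpha=1$ for $|\alpha|=1$, and $\mathbf c_\alpha=0$ otherwise.
- $G=c_0I+S+S^\top$ and $F=2G-\Gamma$, with $c_0$ so large that $G\succ0$ and $F\succ G^{-1}$.
- $T=(F-G^{-1})^{1/2}$, $\beta_2=-G^{-1}\mathbf c$ and $\beta_1=-\beta_2-G^{-1}\beta_2$.

For positive $\sigma,\nu,\varepsilon$, put $\ell_\alpha=\sigma^{1-|\alpha|}\Phi_\alpha/20$. With blocks of sizes $1,1,N,N$, let

$$A=\begin{pmatrix}1&0&0&0\\0&-\varepsilon^8&\varepsilon^7\ell^\top&0\\0&\varepsilon^7\ell&0&0\\0&0&0&-\nu I\end{pmatrix},\qquad B=\begin{pmatrix}4&1&\varepsilon\beta_1^\top&0\\1&1&\varepsilon\beta_2^\top&0\\\varepsilon\beta_1&\varepsilon\beta_2&F&T\\0&0&T&I\end{pmatrix}.$$

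Since $F-T^2=G^{-1}\succ0$, we have $B\succ0$ for small $\varepsilon$. At $\varepsilon=0$, one generalized eigenvalue is $1/3$ and the others are $O(\nu)$. We now compute three successive limits.

*The limit $\varepsilon\to0$.* Write

$$u=(p,q,\varepsilon k_1,\varepsilon k_2),\qquad w=(0,\varepsilon^{-2}z,\varepsilon^{-1}x,\varepsilon^3k_3),$$

with $x,k_1,k_2,k_3\in\mathbb R^N$. Put $E=z^2-2z\ell^\top x$, $W=Ez^2$ and $\varpi=Ez/p$. Direct multiplication gives

$$y_{11}=p^2+O(\varepsilon^2),\quad y_{12}=O(\varepsilon^4),\quad y_{22}=-\varepsilon^4E+O(\varepsilon^6),\quad\omega=\varepsilon^2\varpi+O(\varepsilon^4).\tag{13}$$

Substitute these into (5). Up to smooth terms of order $\varepsilon^2$, the fast variables obey

$$\begin{aligned}\dot p&=p-p^2(4p+q),\qquad\dot q=-p^2(p+q)+W/p,\\ \dot k_1&=-p^2(\beta_1p+\beta_2q+Fk_1+Tk_2)+\varpi x,\\ \dot k_2&=-\nu k_2-p^2(Tk_1+k_2),\\ \dot k_3&=-\nu k_3+ETx-\varpi k_2.\end{aligned}$$

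The slow variables obey

$$\dot z=\varepsilon^4\big[Ez-\varpi q+O(\varepsilon^2)\big],\qquad\dot x=\varepsilon^4\big[E(\beta_2z+Fx)-\varpi k_1+O(\varepsilon^2)\big].$$

The fast Jacobian is block triangular. Its $(p,q)$ block is Hurwitz on the branch (8), its $(k_1,k_2)$ block is negative definite, and its last block is $-\nu I$. So F3 applies where $0<W<1/12$. At the fast equilibrium,

$$k_1=G_\nu\big(\varpi x/p^2-\beta_1p-\beta_2q\big),\qquad G_\nu=\Big(F-\frac{p^2}{p^2+\nu}T^2\Big)^{-1}.$$

By (8), $\varpi^2/p^2=E\theta$ and $\varpi q=Ez(\theta-1)$. The reduced system is therefore

$$z'=E(2-\theta)z,\qquad x'=E\Big[(F-\theta G_\nu)x+z\beta_2+zG_\nu\big(\beta_1+(\theta-1)\beta_2\big)\Big].\tag{14}$$

*The limit $\nu\to0$.* The field (14) extends smoothly to $\nu=0$, where $G_\nu=G$. There, our choices of $F,\beta_1,\beta_2$ give

$$z'=E(2-\theta)z,\qquad\Big(\frac xz\Big)'=E\Big[-\Gamma\frac xz+(2-\theta)\Big((G-I)\frac xz+\mathbf c\Big)\Big].\tag{15}$$

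*The limit $\sigma\to0$.* Set $z=z_*e^{\sigma v}$ and $x_\alpha=z\sigma^{|\alpha|}m_\alpha$. On compact sets of $(v,m)$, with $U$ as in (12),

$$E=z_*^2+O(\sigma),\qquad\log(W/z_*^4)=-\sigma U/10+O(\sigma^2).$$

By (8), $d\log W/d\theta=1/10$ at $\theta=2$. Hence $2-\theta=\sigma U+O(\sigma^2)$.

Divide the $\alpha$-th equation of (15) by $\sigma^{|\alpha|}$. The terms from $S$ and $\mathbf c$ inside the bracket tend to $U\sum_j\alpha_jm_{\alpha-e_j}$. The diagonal of $G-I$ contributes $O(\sigma)$, and $S^\top$ contributes $O(\sigma^2)$. Also $v'=z_*^2U+O(\sigma)$. Thus (15) converges, with all derivatives, to $z_*^2$ times (12).

Now choose $\sigma$ small and apply F1 to (15). Next choose $\nu$ small and apply F1 to (14). Finally choose $\varepsilon$ small and apply F3. Each step changes the carried field by as little as we wish. On the resulting manifold, $p^2$ is close to $1/5$ and $\varpi$ is close to $\sqrt5z_*^3$, so (13) gives (6). ∎

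**Proof of Theorem 5.** Take the pair given by Lemmas 6–8. Append $r+1$ decoupled coordinates as in Lemma 3, all with $\mu=\varepsilon^3$. Give one of them $\lambda=1/12$ and the other $r$ the value $\lambda=0$.

The set on which the new rows vanish is invariant. Since $\mu/\omega_*\to0$, Lemma 3 shows that the transverse linearization contracts at rate $\varepsilon^3/100$. This dominates the tangential rate $O(\varepsilon^4)$, so F2 applies. The attractor is $B$-orthogonal to the eigenvector for $1/12$.

If $r>2$, pass to $(A\oplus\Lambda I_{r-2},B\oplus I_{r-2})$. The matrices $P\oplus I_{r-2}$ with $\operatorname{rank}P=2$ form an invariant submanifold for (4). The off-diagonal block $\Xi$ and the deviation $\Theta$ of the lower block from $I$ are transverse coordinates, with linearization

$$\dot\Xi=\big(A-(B+I)PA-\Lambda B\big)\Xi,\qquad\dot\Theta=-2\Lambda\Theta.$$

Since $P$ ranges over a compact set, F2 applies for large $\Lambda$. This proves (a) and (b), with $\operatorname{err}\ge1$ on $\Sigma$.

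For (c), take $X$ with $XX^\top\in\Sigma$, and take $s>\|X\|_2^2$. Replace the $r$ appended zero rows having $\lambda=0$ by $(sI-X^\top X)^{1/2}$. The new matrix has Gram matrix $sI$. These rows affect neither $Y$ nor the other rows. They decay by Lemma 3 in the two rotating columns, and at rate $\mu\Lambda$ in the others. The new matrix therefore lies in the basin of $\Sigma$.

After scaling the pair by $s$, the basin meets the set of matrices with orthonormal columns. The basin is open, so this intersection has positive probability. By F1 and continuous dependence, (a)–(c) persist under small perturbations of $(A,B)$. ∎

### 3.2 Stochastic Iterates

We finally return to (2), keeping the sampling and moment conditions of [12].

**Assumption 1.** *The matrices $A^{(k)},B^{(k)}$, $k\ge0$, are mutually independent and independent of $X^{(0)}$. They have means $A,B$ and uniformly bounded second moments.*

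**Corollary 9.** *Suppose Assumption 1 holds for a pair from Theorem 4 or 5. Let $\mathcal C$ be a compact set of matrices $X$ in the basin of its spurious attractor $\Sigma$, and let $\delta\in(0,1)$. There is $c>0$ with the following property. If $X^{(0)}\in\mathcal C$ and the deterministic step sizes $\eta_k>0$ satisfy $\sum_{k<K}\eta_k^2\le c$, where $K\le\infty$, then with probability at least $1-\delta$ the error stays at least $c$ through iteration $K$. If also $K=\infty$ and $\sum_k\eta_k=\infty$, then $X^{(k)}X^{(k)\top}$ approaches $\Sigma$ with probability at least $1-\delta$.*

*Proof.* This is a standard trapping argument (compare [2]). A compact asymptotically stable set has a smooth proper Lyapunov function on its basin, which vanishes exactly on the set and has strictly negative derivative along the flow elsewhere [18]. Let $V\ge0$ be such a function for $\{X:XX^\top\in\Sigma\}$, scaled so that $V\le\delta/2$ on $\mathcal C$. Flatten $V$ smoothly above level $1$ and extend it by a constant, so that its Hessian is bounded.

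Write $V_k=V(X^{(k)})$, and let $\tau$ be the first $k$ with $V_k\ge1$. Before $\tau$, the iterates lie in a compact subset of the basin. That subset contains no optimum, so the error is bounded below on it. For $k<\tau$, Taylor's formula and Assumption 1 give

$$\mathbb E[V_{k+1}\mid X^{(0)},\dots,X^{(k)}]\le V_k-\eta_k|\dot V(X^{(k)})|+C\eta_k^2.$$

Thus $V_{k\wedge\tau}+C\sum_{k\le j<K}\eta_j^2$ is a nonnegative supermartingale. By the maximal inequality, the probability of exit within $K$ steps is at most $\delta/2+Cc$, which is at most $\delta$ for small $c$.

If $K=\infty$, then almost surely on $\{\tau=\infty\}$ the sequence $V_k$ converges and $\sum_k\eta_k|\dot V(X^{(k)})|<\infty$. When $\sum_k\eta_k=\infty$, the limit must be zero. ∎

For a constant step size $\eta$, the error therefore stays bounded below for order $\eta^{-2}$ iterations. A rate of the form in [12] would require only order $\eta^{-1}\log(1/\eta)$ iterations.
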